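\documentclass[final]{siamart220329}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\title{On the Number of Eigenvalues of Overdetermined Multiparameter Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A(\lambda)=\sum_{i=0}^r\lambda_iA_i$ be an $m\times n$ pencil with finitely many eigenpairs, and let $[A_0\ \cdots\ A_r]$ have rank $m$. If $m=n+r-1$, there are $\binom{n+r-1}{r}$ eigenvalues, counted with multiplicity. We ask how many there can be when $m$ is larger. Put $d=(r+1)n-m-1$. For each Young diagram with $d$ cells in an $r\times(n-1)$ array, we construct a pencil whose eigenvalues correspond to the square subarrays of the diagram. We prove that the best diagram gives the exact maximum when $r\le3$, when $n\le4$, and, for every $r$, when $n\ge2r^2(m-n)$. For two parameters the maximum is $\binom{q+2}{2}+s$, where $d=2q+s$ and $s\in\{0,1\}$. These results determine the corresponding secant indices of Segre varieties, and show that Jorgenson's conjectured greedy description of these indices fails for $\PP^3\times\PP^4$. The exact maximum for the remaining sizes is left open. For all sizes, we show that there are at most $\exp(\pi\sqrt{2d/3})$ simple eigenvalues, and that $\sqrt d$ is the correct order of the exponent.
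\end{abstract}

\section{Notation}
All spaces are complex, and $\binom ab=0$ for $b<0$. The number of parameters is $r\ge1$. We put $k=r-1$, $S=\CC[u_1,\ldots,u_r]$ and $\sigma_l=\dim S_l=\binom{l+k}{k}$, with $\sigma_l=0$ for $l<0$. For a graded $S$-module $M$ we write $h_l=\dim M_l$ and $M_+=\bigoplus_{l\ge1}M_l$. A star denotes a dual. For a sheaf $\cF$ on a projective space, $h^0(\cF)=\dim H^0(\cF)$, and the degree of $\cF$ is its first Chern class. A general choice is one made in a suitable nonempty Zariski open set.

\section{Introduction}
Given $A_0,\ldots,A_r\in\CC^{m\times n}$, the multiparameter matrix pencil problem (MPP) asks for the eigenpairs $(\lambda,x)\in\PP^r\times\PP^{n-1}$, that is, the solutions of
\begin{equation}\label{eq:mpp}
A(\lambda)x=0,\qquad A(\lambda)=\sum_{i=0}^r\lambda_iA_i.
\end{equation}
When $m=n+r-1$ and the solution set is finite, there are $\binom{n+r-1}{r}$ solutions, counted with multiplicity. This count appears in \cite{BSS}, and in \cite{Na} as a bound on the number of product vectors in a subspace. Numerical methods for this case are given in \cite{HKP,PV}. In \cite{GAJ}, Gungah, Alsubaie and Jaimoukha solve the two-parameter MPP for every $m>n$, under the normalization $\rank[A_0\ A_1\ A_2]=m$. Their algorithm allows for up to $n(n+1)/2$ solutions whatever the value of $m$. Under this normalization, however, each additional row is a new constraint. It is natural to ask how many eigenvalues can survive these constraints.

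We have not found this question in the literature on pencils, but a geometric form of it occurs in \cite{Jor}. There, Jorgenson defines the $d$th \emph{secant index} of a projective variety as the largest cardinality of a finite reduced section by a $d$-plane. For the Segre variety $\PP^r\times\PP^{n-1}$, his upper bound shows that each additional row costs at least one point. He settles special cases such as $\PP^1\times\PP^{n-1}$ and $\PP^2\times\PP^2$, obtains lower bounds from reducible hyperplane sections, and conjectures that a greedy chain of such sections gives all the indices. In \cite{Bal}, small linearly dependent subsets of Segre varieties are studied. The analogous question for forms of one degree on a single projective space is considered in \cite{LS,Lin}. It is governed by the Eisenbud--Green--Harris conjecture \cite{EGH}, of which a proof in characteristic zero is given in the preprint \cite{OAI}. That conjecture concerns regular sequences in a polynomial ring. The bilinear equations \eqref{eq:mpp} need not form one, and we do not use it.

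In this paper, we determine the maximum for pencils with at most three parameters or at most four columns, and for all pencils with $n\ge2r^2(m-n)$. Throughout, the maximum is over pencils with finitely many eigenpairs and $\rank[A_0\ \cdots\ A_r]=m$. Section~\ref{sec:problem} states the problem and constructs pencils with many eigenvalues. Section~\ref{sec:modules} reduces the upper bound to the length of a module attached to a pencil without eigenvalues. Section~\ref{sec:three} solves the problem for $r\le3$, and Section~\ref{sec:large} solves it for $n\ge2r^2(m-n)$. Section~\ref{sec:uniform} bounds the number of simple eigenvalues of an arbitrary pencil in terms of the nullity of $[A_0\ \cdots\ A_r]$ alone. Section~\ref{sec:examples} gives examples, including the counterexample to the greedy conjecture. The cases that remain open are described in Section~\ref{sec:open}, and Section~\ref{sec:conclusions} concludes.

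\section{The Counting Problem}\label{sec:problem}
Let $\Sigma(A)\subset\PP^r\times\PP^{n-1}$ be the scheme defined by \eqref{eq:mpp}. When it is finite, its length $N(A)$ is the number of eigenvalues counted with multiplicity. An eigenvalue is \emph{simple} if it comes from an isolated reduced point of $\Sigma(A)$.

\begin{prob}\label{prob:main}
Suppose that $\Sigma(A)$ is finite and that
\begin{equation}\label{eq:rank}
\rank[A_0\ \cdots\ A_r]=m,\qquad d:=(r+1)n-m-1\ge0.
\end{equation}
Find the largest possible value $N_r(n,d)$ of $N(A)$.
\end{prob}

\begin{remark}\label{rem:basic}
The null space $K\subset\CC^{r+1}\otimes\CC^n$ of $[A_0\ \cdots\ A_r]$ has dimension $d+1$, and $\Sigma(A)$ is the section of the Segre variety by the $d$-plane $\PP(K)$. Exchanging the factors gives $N_r(n,d)=N_{n-1}(r+1,d)$ for $n\ge2$. Finiteness forces the \emph{excess}
\[
e:=m-(n+r-1)=r(n-1)-d
\]
to be nonnegative. If $e=0$, then $N(A)=\binom{n+r-1}{r}$ by B\'ezout's theorem. If $e>0$, then $m-1$ general combinations of the rows still define a finite scheme, by Bertini's theorem. Hence $N_r(n,d)$ is nondecreasing in $d$.
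\end{remark}

Let $D$ be a Young diagram in an $r\times(n-1)$ array, with rows of lengths $n-1\ge q_1\ge\cdots\ge q_r\ge0$. Let $f(D)$ be the number of pairs $(I,L)$ of a set of rows and a set of columns with $|I|=|L|$ and $I\times L\subset D$, including the empty pair. Sorting by the last row $c$ of $I$ gives
\begin{equation}\label{eq:f}
f(D)=1+\sum_{c=1}^r\sum_{j\ge1}\binom{c-1}{j-1}\binom{q_c}{j}=1+\sum_{c=1}^r\binom{q_c+c-1}{c}.
\end{equation}
Let $F_r(n,d)$ be the maximum of $f(D)$ over the diagrams with $d$ cells. It is nondecreasing in $n$ and $d$, and it has the same symmetry as $N_r(n,d)$. If $d=rq+s$ with $0\le s<r$, the diagram with $s$ rows of length $q+1$ and $r-s$ rows of length $q$ has
\begin{equation}\label{eq:balanced}
f(D)=\binom{q+r}{r}+\binom{q+s}{s-1}.
\end{equation}

The following construction uses reducible equations, as do the lower bounds in \cite{Jor}.

\begin{theorem}\label{thm:lower}
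For each diagram $D$ with $d$ cells, there is a real pencil satisfying \eqref{eq:rank} with exactly $f(D)$ eigenvalues, all real and simple. Hence $N_r(n,d)\ge F_r(n,d)$.
\end{theorem}
\begin{proof}
Choose distinct real nodes $\alpha_1,\ldots,\alpha_r,\beta_1,\ldots,\beta_{n-1}$. Regard $\lambda$ and $x$ as polynomials of degrees at most $r$ and $n-1$, and impose
\begin{equation}\label{eq:nodes}
\lambda(t)x(t)=0\ \text{ at every node }t,\qquad
\lambda(\alpha_i)x(\beta_l)=0\ \text{ for }(i,l)\notin D.
\end{equation}
The solutions of the first group of equations are indexed by the pairs $(I,L)$ with $|I|=|L|$. The roots of $\lambda$ are the $\alpha_i$ with $i\notin I$ and the $\beta_l$ with $l\in L$, and the other nodes are the roots of $x$. There are $\binom{n+r-1}{r}$ such solutions, so all are simple, and the equations of this group are independent.

The form $\lambda(\alpha_i)x(\beta_l)$ is nonzero at the solution $(I,L)$ exactly when $(i,l)\in I\times L$. Evaluation at the solutions with $|I|=1$ therefore shows that all the equations \eqref{eq:nodes} are independent. Their number is $n+r-1+r(n-1)-d=m$, and their solutions are the pairs with $I\times L\subset D$.
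\end{proof}

\section{Pencils without Eigenvalues}\label{sec:modules}
Call a graded $S$-module $M$ \emph{admissible} if it has finite length, is generated in degree zero, and is defined by linear relations. Taking $n=h_0\ge1$ generators and $m$ independent relations, we can write
\[
M=\operatorname{coker}\big(B(u)^T:S(-1)^m\to S^n\big),\qquad B(u)=\sum_{i=1}^ru_iA_i.
\]
Finite length means that $B(u)$ has full column rank for all $u\ne0$. Equivalently, no functional on $M_1$ has rank one when viewed as a bilinear form on $S_1\times M_0$. The excess of $M$ is
\[
e=m-n-k=k(n-1)-h_1\ge0.
\]
A nonzero quotient of $M$ by elements of degree zero or one is again admissible.

\begin{lemma}\label{lem:reduce}
Let $A$ be as in Problem~\ref{prob:main}, with $n\ge2$. Choose coordinates so that no eigenvalue has $\lambda_0=0$. Then one of the following holds.
\begin{enumerate}
\item The matrix $[A_1\ \cdots\ A_r]$ has rank $m$. In this case $M$ is admissible, $h_0+h_1=d+1$, and $N(A)\le\dim M$.
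\item The scheme $\Sigma(A)$ lies in $\PP^r\times H$ for a hyperplane $H$. In this case
\[
N(A)\le N_r\big(n-1,\min\{d,r(n-2)\}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat M$ be the cokernel of $A(\lambda)^T$ over $\CC[\lambda]$, and let $\cM$ be its sheaf on $\PP^r$. Every eigenspace is a line, so $\cM$ is locally cyclic and has length $N(A)$. Since $\hat M/\lambda_0\hat M=M$, we have $\dim\hat M_l\le\dim\hat M_{l-1}+h_l$. Summing gives $N(A)\le\dim M$. In the first case $h_1=rn-m$, as required.

If the rank is less than $m$, some combination of the equations is $\lambda_0\zeta(x)$ with $\zeta\ne0$. Then $\zeta$ vanishes on $\Sigma(A)$. Restrict the pencil to $\ker\zeta$, discard dependent rows, and use Remark~\ref{rem:basic}.
\end{proof}

For the rest of this section, let $r\ge2$ and let $M$ be admissible. Define a vector bundle $\cE$ on $\PP^k$ by
\[
0\longrightarrow\cO(-1)^n\stackrel{B}{\longrightarrow}\cO^m\longrightarrow\cE\longrightarrow0.
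\]
It has degree $n$ and rank $\rho=m-n=k+e$. Dualizing gives, for $l\ge0$,
\begin{equation}\label{eq:hilb}
M_l=H^1(\cE^*(l-1)),\qquad h_l=n\sigma_l-m\sigma_{l-1}+h^0(\cE^*(l-1)).
\end{equation}
The next lemma collects standard consequences of the Koszul and Buchsbaum--Rim complexes; see \cite[Appendix A2]{Eis}.

\begin{lemma}\label{lem:standard}
The following statements hold.
\begin{enumerate}
\item $H^0(\wedge^i\cE(-t))=0$ for $0\le i<k$ and $t\ge1$, and $h^0(\wedge^k\cE(-1))=\binom{n+k-1}{k}$.
\item $M_l=0$ for $l\ge n$.
\item If $e>0$, then $M=M^0/Sg$, where $M^0$ is admissible with $n$ generators and excess $e-1$, and $0\ne g\in M^0_1$.
\item $\dim M\le\binom{n+k}{r}$, with equality if $e=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bundle $\wedge^i\cE$ has a resolution whose $j$th term, for $0\le j\le i$, is
\begin{equation}\label{eq:resolution}
\Sym^j\CC^n\otimes\wedge^{i-j}\CC^m\otimes\cO(-j).
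\end{equation}
After a twist by $-1$, the terms with $j<k$ have no cohomology, and the others have only $H^k$. This proves part 1, and shows that $H^1(\wedge^i\cE(-1))=0$ for all $i$. Since $\cE^*=\wedge^{\rho-1}\cE(-n)$, it follows that $M_n=0$, which proves part 2.

If $e>0$, a general vector of $\CC^m$ gives a nowhere vanishing section of $\cE$, because $\rho>k$. Dividing $\CC^m$ by this vector proves part 3.

If $e=0$, then $\cE^*(l-1)=\wedge^{k-1}\cE(l-1-n)$ has no sections for $l\le n$. For these $l$ we get
\[
h_l=n\sigma_l-(n+k)\sigma_{l-1}=(n-l)\binom{l+k-1}{k-1},
\]
and these numbers sum to $\binom{n+k}{r}$. Part 4 now follows from part 3.
\end{proof}

\begin{lemma}\label{lem:truncate}
If $Q$ is a graded quotient of $M$ with $Q_t\ne0$, then $\dim Q_l\ge t-l+1$ for $0\le l\le t$.
\end{lemma}
\begin{proof}
Let $P$ be the module generated by $Q_l$ subject only to its linear relations in $Q$. It maps onto $Q_{\ge l}$, so by Lemma~\ref{lem:standard}(2) it suffices to show that $P$ has finite length.

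Suppose that it does not. Then there are $u\ne0$ and nonzero functionals $\chi$ on $M_l$ and $\psi$ on $M_{l+1}$ such that $\psi(\ell v)=\ell(u)\chi(v)$ for all $\ell\in S_1$ and $v\in M_l$. If $l>0$, choose $\ell_0$ with $\ell_0(u)=1$. For $v\in M_{l-1}$ we have
\[
\chi(\ell v)=\psi(\ell_0\ell v)=\ell(u)\chi(\ell_0v).
\]
Thus the same situation occurs one degree lower. In degree zero it contradicts the admissibility of $M$.
\end{proof}

We also need a classical weak form of Macaulay's growth theorem.

\begin{lemma}\label{lem:growth}
For a graded submodule $P\subset S^\nu$, the ratio $\dim P_l/\sigma_l$ is nondecreasing in $l\ge0$. In particular, $h_l/\sigma_l$ is nonincreasing.
\end{lemma}
\begin{proof}
Passing to initial terms, we may assume that $P$ is spanned by monomials. Join each monomial $\mu\in P_l$ to $u_i\mu$ by an edge whose weight is the exponent of $u_i$ in $u_i\mu$. Each $\mu$ sends weight $l+r$, and each monomial of $P_{l+1}$ receives at most $l+1$. Since $\sigma_{l+1}/\sigma_l=(l+r)/(l+1)$, the result follows.
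\end{proof}

\section{The Solution when $r\le3$}\label{sec:three}
We begin with two variables.

\begin{lemma}\label{lem:two}
If $r=2$ and $M$ is admissible, then $h_1\le n-1$ and $\dim M_+\le\binom{h_1+1}{2}$.
\end{lemma}
\begin{proof}
The first inequality is $e\ge0$. On $\PP^1$ we have $\cE=\bigoplus\cO(a_i)$, so \eqref{eq:hilb} gives $h_l=\sum_i\max\{a_i-l,0\}$. With $b_i=\max\{a_i-1,0\}$ we obtain $h_1=\sum b_i$ and $\dim M_+=\sum\binom{b_i+1}{2}\le\binom{h_1+1}{2}$.
\end{proof}

In three variables, the cost of the first additional row is found by a duality argument of Cayley--Bacharach type; compare \cite{EGH}.

\begin{lemma}\label{lem:CB}
If $r=3$ and $M$ is admissible with $e\ge1$, then
\[
\dim M\le\binom{n+1}{3}+n-(e-1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:standard}(3), it suffices to treat $e=1$. Then $M=M^0/Sg$, where $M^0$ has excess zero. The bundle $\cE$ of $M^0$ has rank two, so $\cE\cong\cE^*(n)$. Serre duality identifies $M^0$ with its graded dual, exchanging the degrees $l$ and $n-1-l$.

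The dual of the submodule $Sg$ is therefore a quotient of $M^0$ that is nonzero in degree $n-2$. Lemma~\ref{lem:truncate} gives $\dim Sg\ge\sum_{l=0}^{n-2}(n-1-l)=\binom n2$. Finally, $\binom{n+2}{3}-\binom n2=\binom{n+1}{3}+n$.
\end{proof}

Put $\varphi(a,b)=\binom{a+1}{2}+\binom{b+2}{3}$. The next result is proved by a dichotomy: either some linear form has small rank on $M_0$, or a general hyperplane of $M_0$ can replace $M_0$.

\begin{theorem}\label{thm:module3}
Let $r=3$ and let $M$ be admissible with $n$ generators. Then there are integers $n-1\ge a\ge b\ge0$ with $a+b=h_1$ and $\dim M_+\le\varphi(a,b)$.
\end{theorem}
\begin{proof}
We use induction on $n$. Lemmas~\ref{lem:standard}(4) and~\ref{lem:CB} give
\begin{equation}\label{eq:small}
\dim M_+\le\varphi(n-1,n-1-e)\qquad\text{if }e\le1.
\end{equation}
This includes the case $n=1$. Assume from now on that $e\ge2$, that is, $h_1\le2n-4$.

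For $0\ne\ell\in S_1$, put
\[
Z_\ell=\{v\in M_0:\ell v=0\},\qquad b_\ell=\dim\ell M_0,\qquad a_\ell=h_1-b_\ell.
\]
The module $M/\ell M$ is admissible in two variables, and its part of degree one has dimension $a_\ell$. The module $\ell M$ is a quotient of $M/SZ_\ell$, which has $b_\ell$ generators. Lemmas~\ref{lem:two} and~\ref{lem:standard}(4) give $a_\ell\le n-1$ and
\begin{equation}\label{eq:split}
\dim M_+\le\binom{a_\ell+1}{2}+\dim(M/SZ_\ell)\le\varphi(a_\ell,b_\ell).
\end{equation}
We are done if $a_\ell\ge b_\ell$ for some $\ell$. Otherwise $a_\ell<b_\ell$, and hence $a_\ell\le n-3$, for every $\ell$. Two cases remain.

\emph{Case 1: $a_\ell\le n-4$ for every $\ell$.} View each nonzero $\psi\in M_1^*$ as a linear map $M_0\to S_1^*$. Its rank is at least two. Its restriction to a hyperplane $V\subset M_0$ can have rank at most one only if $\psi$ has rank two and $V\supset\ker\psi$.

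A functional of rank two annihilates $\ell M_0$ for some $\ell$. Such functionals therefore form a subset of $\PP(M_1^*)$ of dimension at most $2+(n-5)$. Each of them excludes a one-parameter family of hyperplanes, so the excluded hyperplanes have dimension at most $n-2$.

Choose a hyperplane $V$ that is not excluded, and let $P$ be the module generated by $V$ subject to its linear relations in $M$. No nonzero $\psi$ restricts to zero, so $P_1=M_1$ and $P_+$ maps onto $M_+$. No $\psi$ restricts to a map of rank one, so $P$ is admissible. The induction hypothesis for $P$ proves the result.

\emph{Case 2: $a_\ell=n-3$ for some $\ell$.} Write $Z=Z_\ell$, $z=\dim Z$, $b=b_\ell=n-z$ and $w=\dim S_1Z$. The inequalities $a_\ell<b$ and $h_1\le2n-4$ give $z\in\{1,2\}$. The module $M'=M/SZ$ has $b$ generators and excess
\[
e'=2(b-1)-(h_1-w)=w+1-z.
\]
If a nonzero $v\in Z$ satisfies $S_1v=0$, we apply induction to $M/Sv$. So assume that there is no such $v$; in particular, $w\ge1$.
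\begin{enumerate}
\item If $w\ge2$, then $e'\ge3-z\ge1$, and Lemma~\ref{lem:CB} gives $\dim M'\le\binom{b+1}{3}+n-2$. By \eqref{eq:split}, $\dim M_+\le\varphi(n-2,b-1)$.
\item If $w=z=1$, then $e'=1$. The module $SZ$ has dimension at most one in each degree and vanishes in degrees $l\ge n$. Applying \eqref{eq:small} to $M'$ gives
\[
\dim M_+\le\varphi(n-2,n-3)+n-1=\varphi(n-1,n-3).
\]
\item If $w=1$ and $z=2$, then $e'=0$. Every linear form kills some nonzero $v\in Z$, and $S_1v=S_1Z$. Hence $S_2Z=0$, and
\[
\dim M_+\le\varphi(n-3,n-3)+1\le\varphi(n-2,n-3).
\]
\end{enumerate}
In each case the final pair of arguments has sum $h_1$ and satisfies the required inequalities.
\end{proof}

\begin{theorem}\label{thm:three}
If $r\le3$ or $n\le4$, then $N_r(n,d)=F_r(n,d)$ for $0\le d\le r(n-1)$. In particular,
\[
N_2(n,d)=\binom{q+2}{2}+s,\qquad d=2q+s,\quad s\in\{0,1\}.
\]
\end{theorem}
\begin{proof}
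The case $n=1$ is trivial. By symmetry we may assume that $r\le3$, and by Theorem~\ref{thm:lower} only the upper bound is needed. We use induction on $n$, which disposes of the second case of Lemma~\ref{lem:reduce}.

In the first case, $N(A)\le n+\dim M_+$ and $d=n-1+h_1$. If $r=1$, then $M_+=0$. If $r=2$ or $r=3$, Lemma~\ref{lem:two} or Theorem~\ref{thm:module3} gives $N(A)\le f(D)$ for a diagram with rows $(n-1,h_1)$ or $(n-1,a,b)$, respectively.

Finally, for $r=2$, formula \eqref{eq:f} reads $f(D)=1+d+\binom{q_2}{2}$, which is largest at $q_2=q$.
\end{proof}

\begin{remark}
In the setting of \cite{GAJ}, the bound $n(n+1)/2$ on a finite solution set is thus attained only when $m=n+1$. When $m=n+2$, the maximum is $n(n-1)/2+1$.
\end{remark}

\section{The Solution when $n\ge2r^2(m-n)$}\label{sec:large}
Throughout this section, $r\ge3$ and $A$ is as in the first case of Lemma~\ref{lem:reduce}. On a general line of $\PP^k$, the bundle $\cE$ splits as $\bigoplus\cO(a_i)$ with $a_1\ge\cdots\ge a_\rho\ge0$. Put
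\[
p=a_1+\cdots+a_k,\qquad\gamma=n-p.
\]
We first show that $\gamma$ controls the proportion of eigenvalues that are lost. No restriction on the size is needed for this.

\begin{theorem}\label{thm:proportion}
With the above notation,
\[
N(A)\le\binom{n+k}{r}\Big(1-\frac{\gamma}{n+k}\Big).
\]
\end{theorem}
\begin{proof}
Let $Y\subset\PP^r$ be the set of eigenvalues, and let $\Omega=\PP^r\setminus Y$. On $\Omega$, the cokernel of $A(\lambda)$ is a vector bundle. Let $\cG$ be its $k$th exterior power, which has the resolution \eqref{eq:resolution} with $i=k$.

For $1\le t\le r$, the sheaf $\cO(-t)$ has no cohomology on $\PP^r$. Its only possible cohomology on $\Omega$ is therefore $H^k(\Omega,\cO(-t))=H^r_Y(\cO(-t))$. It follows that $H^0(\Omega,\cG(-1))$ is the kernel of the map induced on $H^r_Y$ by the leftmost differential of the twisted resolution. By local duality, this kernel is dual to the cokernel of the transposed differential, which is $\Sym^k\cM$ up to a twist. Since $\cM$ is locally cyclic, we obtain
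\[
h^0(\Omega,\cG(-1))=N(A).
\]
Filter these sections by their order of vanishing along the hyperplane $\lambda_0=0$, which lies in $\Omega$. This gives
\begin{equation}\label{eq:gt}
N(A)\le\sum_{t\ge1}g_t,\qquad g_t:=h^0(\PP^k,\wedge^k\cE(-t)).
\end{equation}

Choose a general point $o\in\PP^k$, affine coordinates $y_1,\ldots,y_k$ centered at $o$, and a local frame of $\wedge^k\cE$. On a general line through $o$, every summand of $\wedge^k\cE(-t)$ has degree at most $p-t$. A nonzero section therefore vanishes at $o$ to order at most $p-t$. In particular, $g_t=0$ for $t>p$.

Order the Taylor terms by degree, then lexicographically, then by frame index. Let $\Theta_t$ be the set of lowest terms of nonzero sections of $\wedge^k\cE(-t)$. It has $g_t$ elements, all of degree at most $p-t$. Multiplication by each of $1,y_1,\ldots,y_k$ maps $\Theta_t$ into $\Theta_{t-1}$. If we homogenize $\Theta_t$ to degree $p-t$, these sets span a graded submodule of a free module in $r$ variables. Lemma~\ref{lem:growth} gives $g_t\le g_1\sigma_{p-t}/\sigma_{p-1}$ for $1\le t\le p$.

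Now \eqref{eq:gt} and Lemma~\ref{lem:standard}(1) yield
\[
N(A)\le\binom{n+k-1}{k}\frac{p+k}{r}=\binom{n+k}{r}\frac{p+k}{n+k}.
\]
\end{proof}

We will use two results from \cite[Chapter II]{OSS}.
\begin{enumerate}
\item The bundle $T=\cO^r/\cO(-1)$, which is the twisted tangent bundle of $\PP^k$, is stable of rank $k$ and degree one. Hence each of its nonzero torsion-free quotients has positive degree.
\item (Grauert--M\"ulich--Spindler.) If $a_i-a_{i+1}\ge2$, then $\cE$ has a saturated subsheaf of rank $i$ whose restriction to a general line is $\cO(a_1)\oplus\cdots\oplus\cO(a_i)$.
\end{enumerate}

\begin{theorem}\label{thm:large}
Let $r\ge3$, $m\ge n+r-1$ and $n\ge2r^2(m-n)$. Write $d=rq+s$ with $0\le s<r$. Then
\[
N_r(n,d)=F_r(n,d)=\binom{q+r}{r}+\binom{q+s}{s-1}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} and \eqref{eq:balanced}, it suffices to bound $N(A)$ by the last expression. The case $e=0$ is B\'ezout's theorem, so let $e\ge1$. Then $\rho\ge r$.

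We use induction on $n$. Consider the second case of Lemma~\ref{lem:reduce}. If $e\le r$, then $q=n-2$ and $N(A)\le\binom{q+r}{r}$. If $e>r$, the smaller problem has the same $d$, and $m-n$ is replaced by $\rho-r$, so it satisfies the hypothesis. We may therefore assume the first case of the lemma. We may also assume that $N(A)>\binom{q+r}{r}$.

\emph{Step 1: a quotient of small degree.} Put $c=\lceil e/r\rceil$, so that $q=n-1-c$ and $cr\le\rho$. Then
\[
\binom{q+r}{r}\ge\binom{n+k}{r}-c\binom{n+k-1}{k}=\binom{n+k}{r}\Big(1-\frac{cr}{n+k}\Big).
\]
Comparison with Theorem~\ref{thm:proportion} gives
\begin{equation}\label{eq:sizes}
\gamma<\rho,\qquad p=n-\gamma\ge2rk\rho.
\end{equation}

If $a_i-a_{i+1}\ge2$ for some $i<k$, then $\cE$ has a subsheaf of rank $i$ and positive degree. Its determinant contradicts Lemma~\ref{lem:standard}(1). Consequently
\[
a_k\ge\frac pk-\frac{k-1}{2}\ge\gamma+2\ge a_{k+1}+2.
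\]
Thus $\cE$ has a torsion-free quotient $\cQ$ of rank $e$ and degree $\gamma$, with generic splitting type $(a_{k+1},\ldots,a_\rho)$.

\emph{Step 2: the Hilbert function of $M$.} For a torsion-free sheaf $\cF$ on $\PP^k$, define
\[
\delta_l(\cF)=(\deg\cF)\,\sigma_l-(\deg\cF+\rank\cF)\,\sigma_{l-1}+h^0(\cF^*(l-1)).
\]
This quantity is subadditive in short exact sequences of torsion-free sheaves.

The subsheaf $\cQ^*\subset\cE^*$ is saturated. Suppose that a section of $\cE^*(l-1)$ does not lie in $\cQ^*(l-1)$. Its exterior product with $\det\cQ^*$ is then a nonzero section of
\[
\wedge^{e+1}\cE^*(\gamma+l-1)=\wedge^{k-1}\cE(l-1-p).
\]
By Lemma~\ref{lem:standard}(1), this is impossible for $l\le p$. Hence \eqref{eq:hilb} gives
\[
h_l=(p-l)\binom{l+k-1}{k-1}+\delta_l(\cQ),\qquad0\le l\le p.
\]
For $p<l<n$, Lemma~\ref{lem:growth} and \eqref{eq:sizes} give $h_l\le(1+\gamma/p)^kh_p\le2\delta_p(\cQ)$. For $l\ge n$ we have $h_l=0$. Therefore
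\begin{equation}\label{eq:R}
N(A)\le\binom{p+k}{r}+R,\qquad R:=\sum_{l=0}^p\delta_l(\cQ)+2(\gamma-1)\delta_p(\cQ),
\end{equation}
where we have used $\gamma\ge1$, which is shown in the next step.

\emph{Step 3: a filtration of $\cQ$.} Since $[A_1\ \cdots\ A_r]$ has rank $m$, the bundle $\cE$ is a quotient of $T^n$, and so is $\cQ$. Filter $\cQ$ by the saturations of the images of $T,T^2,\ldots,T^n$. Let $\cQ_1,\ldots,\cQ_\nu$ be the nonzero successive quotients.

Each $\cQ_i$ is torsion-free and contains a quotient $\cI_i$ of $T$ of the same rank. Write this rank as $k-\kappa_i$, and put $\kappa=\sum\kappa_i$. Since $\deg\cQ_i\ge\deg\cI_i\ge1$, we have $1\le\nu\le\gamma$. Also $e=k\nu-\kappa$. It follows that
\begin{equation}\label{eq:tau}
d=r(p-1)+\tau,\qquad\tau:=r\gamma-e=\gamma+k(\gamma-\nu)+\kappa\ge\gamma.
\end{equation}

\emph{Step 4: the case $\tau\ge r$.} Successive restriction to general hyperplanes, down to a line, gives $h^0(\cQ^*(l-1))\le\sum_{i>k}\sigma_{l-1-a_i}$. Moreover,
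\[
\sum_{l\ge0}\big(a\sigma_l-(a+1)\sigma_{l-1}+\sigma_{l-1-a}\big)X^l=\frac{\sum_{j=0}^{a-1}(a-j)X^j}{(1-X)^{r-2}}.
\]
Since $\sum_{i>k}\binom{a_i+1}{2}\le\binom{\gamma+1}{2}$, we deduce that $\delta_l(\cQ)\le\binom{\gamma+1}{2}\binom{l+r-3}{r-3}$. With \eqref{eq:sizes}, this yields
\begin{align*}
R&\le\binom{\gamma+1}{2}\left[\binom{p+r-2}{r-2}+2\gamma\binom{p+r-3}{r-3}\right]\\
&\le\gamma(\gamma+1)\binom{p+r-2}{r-2}\le\frac{\gamma+1}{2r}\binom{p+k}{k}.
\end{align*}
Put $b=\lfloor\tau/r\rfloor\ge1$. Then $b\ge(\tau+1)/(2r)\ge(\gamma+1)/(2r)$ and $q=p-1+b$. Hence
\[
N(A)\le\binom{p+k}{r}+b\binom{p+k}{k}\le\binom{q+r}{r},
\]
contrary to our assumption.

\emph{Step 5: the case $\tau<r$.} Now \eqref{eq:tau} forces $\nu=\gamma$, $q=p-1$ and $s=\gamma+\kappa$. Every $\cQ_i$ and $\cI_i$ has degree one. They therefore agree outside codimension two, and $\cQ_i^*=\cI_i^*$.

The sheaf $\cI_i$ is globally generated, so $k-\kappa_i+1=r-\kappa_i$ general sections generate it outside codimension two. The kernel of the resulting map is $\cO(-1)$. Thus $\cI_i^*$ is the kernel of a map $\cO^{r-\kappa_i}\to\cO(1)$, given by $r-\kappa_i$ linear forms. These forms are independent, because $H^0(\cI_i^*)\subset H^0(T^*)=0$.

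By its definition, $\delta_l(\cQ_i)$ is the Hilbert function of the quotient of $S$ by these forms. That quotient is a polynomial ring in $\kappa_i$ variables, so
\[
\sum_{l=0}^p\delta_l(\cQ_i)=\binom{p+\kappa_i}{\kappa_i}.
\]
Subadditivity now gives $R\le\gamma(2\gamma-1)\binom{p+\kappa}{\kappa}$. If $\gamma=1$, this bound is exactly $\binom{q+s}{s-1}$. If $\gamma\ge2$, then $\gamma\le k$ and $\kappa+1\le s-1\le k$, and \eqref{eq:sizes} gives
\[
R\le2k^2\binom{p+\kappa}{\kappa}\le\frac pk\binom{p+\kappa}{\kappa}\le\binom{p+\kappa+1}{\kappa+1}\le\binom{q+s}{s-1}.
\]
Since $p+k=q+r$, inequality \eqref{eq:R} completes the proof.
\end{proof}

\begin{remark}
For $e=1$, Theorems~\ref{thm:three} and~\ref{thm:large} show that one additional row removes at least $\binom{n+r-3}{r-1}$ eigenvalues, provided that $r\le3$ or $n\ge2r^3$. This number is attained.
\end{remark}

\section{A Bound Independent of the Number of Parameters}\label{sec:uniform}
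The next result holds for all sizes, and it allows $\Sigma(A)$ to have components of positive dimension. Its proof separates the eigenvalues by determinants of B\'ezoutian type.

\begin{theorem}\label{thm:uniform}
Let $A$ satisfy \eqref{eq:rank}. The number of simple eigenvalues of $A$ is at most the number of partitions of size at most $d$ that have at most $n-1$ parts, each at most $r$. In particular, it is at most $\exp(\pi\sqrt{2d/3})$.

Conversely, if $r>\sqrt d$ and $n-1>\sqrt d$, then some pencil satisfying \eqref{eq:rank} has at least $\binom{2j}{j}$ simple eigenvalues, where $j=\lfloor\sqrt d\rfloor$.
\end{theorem}
\begin{proof}
There are finitely many simple eigenpairs. Choose general coordinates $\xi_0,\ldots,\xi_r$ on $\CC^{r+1}$ and $\zeta_0,\ldots,\zeta_{n-1}$ on $\CC^n$. Normalize these eigenpairs by $\lambda_0=x_0=1$.

Fix a simple eigenpair $(\lambda',x')$, and put $z'=\lambda'\otimes x'$. Let $U$ and $V$ be the annihilators of $\lambda'$ and $x'$. Simplicity means that
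\[
K\cap(\lambda'\otimes\CC^n+\CC^{r+1}\otimes x')=\CC z'.
\]
Equivalently, the restriction $U\otimes V\to(K/\CC z')^*$ is onto. Hence the induced map
\[
\wedge^d(U\otimes V)\longrightarrow\wedge^d(K/\CC z')^*\cong\CC
\]
is nonzero.

By skew $(GL,GL)$ duality \cite[Section 4.1]{Howe}, the space $\wedge^d(U\otimes V)$ is spanned by the highest weight vectors $\bigwedge_{(i,l)\in D}\mu_i\otimes\eta_l$. Here $D$ ranges over the diagrams with $d$ cells in the $r\times(n-1)$ array, and $(\mu_i)$ and $(\eta_l)$ range over the bases of $U$ and $V$. For some $D$, therefore, this vector has nonzero image for general bases. For that $D$, define
\[
\Phi(\lambda)=\bigwedge_{(i,l)\in D}(\xi_i-\lambda_i\xi_0)\otimes(\zeta_l-x'_l\zeta_0)\ \in\ \wedge^d(K/\CC z')^*.
\]
This is a polynomial in $\lambda_1,\ldots,\lambda_r$, and $\Phi(\lambda')\ne0$ because the coordinates are general. At any other simple eigenpair $(\lambda,x)$, all $d$ factors annihilate the nonzero class of $\lambda\otimes x$ in $K/\CC z'$. Hence $\Phi(\lambda)=0$. The polynomials $\Phi$ belonging to the different simple eigenpairs are thus linearly independent.

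Let column $l$ of $D$ have height $c_l$. The vector $\xi_0\otimes(\zeta_l-x'_l\zeta_0)$ can occur only once in a nonzero exterior product. The contribution of this column is therefore affine in $\lambda_1,\ldots,\lambda_{c_l}$. Since $\sum c_l=d$, the polynomial $\Phi$ is a combination of monomials $\lambda_{i_1}\cdots\lambda_{i_t}$ with
\[
t\le n-1,\qquad1\le i_1\le\cdots\le i_t\le r,\qquad i_1+\cdots+i_t\le d.
\]
This set of monomials does not depend on $D$, and counting it proves the first statement.

For $t>0$, the number of all partitions of size at most $d$ is bounded by
\[
\exp(dt)\prod_{j\ge1}\big(1-\exp(-jt)\big)^{-1}\le\exp\Big(dt+\frac{\pi^2}{6t}\Big).
\]
Taking the infimum over $t$ proves the second statement. For the converse, apply Theorem~\ref{thm:lower} to a diagram that contains a $j\times j$ square.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Example 1}
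Let $r=2$, $n=3$ and $m=5$, so that $d=3$. Theorem~\ref{thm:three} allows four eigenvalues, whereas the B\'ezout bound is six. Take $\alpha=(0,1)$, $\beta=(-1,2)$ and the diagram with rows $(2,1)$. Then \eqref{eq:nodes} gives
\[
A_0=\begin{bmatrix}1&0&0\\1&1&1\\1&-1&1\\1&2&4\\1&2&4\end{bmatrix},\quad
A_1=\begin{bmatrix}0&0&0\\1&1&1\\-1&1&-1\\2&4&8\\1&2&4\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0&0\\1&1&1\\1&-1&1\\4&8&16\\1&2&4\end{bmatrix}.
\]
The eigenvalues are $(0,-1,1)$, $(-1,0,1)$, $(2,-3,1)$ and $(0,1,1)$.

\subsection{Example 2}
The pencils of Theorem~\ref{thm:lower} have only simple eigenvalues. Whenever $N_r(n,d)=F_r(n,d)$, this number is therefore also the $d$th secant index of $\PP^r\times\PP^{n-1}$. Theorem~\ref{thm:three} gives the following values.
\[
\begin{array}{c|ccccccccccccc}
d&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
N_3(4,d)&1&2&3&4&6&7&10&11&14&20&&&\\
N_3(5,d)&1&2&3&4&6&7&10&11&15&20&21&25&35
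\end{array}
\]
The entry $15$ comes from the rows $(4,4,0)$, so the diagram in \eqref{eq:balanced} is not always the best one. The entry $20$ comes from the rows $(3,3,3)$. These two optimal diagrams are not nested, and the same is true of the extremal sections themselves.

\begin{corollary}\label{cor:greedy}
Let $X=\PP^3\times\PP^4\subset\PP^{19}$. There is no $8$-plane $L_8$ contained in a $9$-plane $L_9$ such that $L_8\cap X$ and $L_9\cap X$ are both finite and of the largest possible cardinality.
\end{corollary}
\begin{proof}
Suppose that $L_9\cap X$ consists of $20$ points. In the first case of Lemma~\ref{lem:reduce}, Theorem~\ref{thm:module3} would bound this number by
\[
5+\max\{\varphi(4,1),\varphi(3,2)\}=16.
\]
Hence the second case holds, and the points lie in a subvariety $\PP^3\times\PP^3$. Every $L_8\subset L_9$ therefore contains at most $N_3(4,8)=14$ of them, whereas the eighth secant index of $X$ is $15$.
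\end{proof}

The greedy sequence of \cite[Definition 3.14]{Jor} is realized by a single chain of linear sections. Corollary~\ref{cor:greedy} thus disproves the conjecture of \cite{Jor} that it agrees with the sequence of secant indices for Segre varieties.

\section{The Remaining Sizes}\label{sec:open}
We have not determined $N_r(n,d)$ when $r\ge4$ and $n\ge5$, outside the range of Theorem~\ref{thm:large} and its image under the symmetry of Remark~\ref{rem:basic}, apart from the B\'ezout case $e=0$. The smallest Segre variety that is not fully covered is $\PP^4\times\PP^4$. We know of no pencil with $N(A)>F_r(n,d)$, and it is natural to ask whether $N_r(n,d)=F_r(n,d)$ always holds. The proof for $r=3$ does not extend directly, because Lemma~\ref{lem:CB} uses the self-duality of bundles of rank two. The best constant in the exponent of Theorem~\ref{thm:uniform} is also open. It lies between $\log4$ and $\pi\sqrt{2/3}$.

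\section{Conclusions}\label{sec:conclusions}
We have asked how many eigenvalues an overdetermined pencil with independent rows and finitely many eigenpairs can have. Theorem~\ref{thm:lower} gives a lower bound for all sizes by counting square subarrays of Young diagrams. Theorem~\ref{thm:three} shows that this bound is exact for at most three parameters or at most four columns, which includes the two-parameter MPP of \cite{GAJ}. Theorem~\ref{thm:large} shows that it is exact for any number of parameters when $n\ge2r^2(m-n)$. For all sizes, Theorem~\ref{thm:uniform} bounds the number of simple eigenvalues by $\exp(\pi\sqrt{2d/3})$. Finally, Corollary~\ref{cor:greedy} shows that the extremal pencils of different heights cannot always be obtained from one another by adding rows.

\end{document}
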